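# Perfect Distribution Matching on Rooted Trees with Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable length code between two memoryless sources on finite alphabets is called perfect if it is invertible and its output has exactly the target distribution. Its trees may be infinite. All pairs of sources that admit a perfect code are determined. For rational probabilities, such a code exists if and only if the entropies have a rational ratio and neither source adds more than two to the multiplicative rank of the probabilities of the other. A greedy algorithm is shown to produce a perfect code of least expected length whenever a perfect code exists. For every $\theta\ge1$, the pairs for which the length can have a finite moment of order $\theta$ are characterized. The case $\theta=1$ decides when finite codes of bounded expected length can approach the converses for resolution coding and distribution matching.

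## I. Introduction

Fig. 1 shows the leaves of two rooted trees, driven by two different discrete memoryless sources (DMSs). The leaf probabilities agree. Replacing each input word by its partner therefore turns one source into the other, exactly and reversibly. We call such a code a *perfect matcher*.

| input word | output word | probability |
|:-:|:-:|:-:|
| $a$ | $00$ | $q^2$ |
| $ba$ | $1$ | $q^5$ |
| $bb$ | $01$ | $q^6$ |

*Fig. 1. A perfect matcher for $P_X=(q^2,q^3)$ and $P_Z=(q,q^5)$, where $q^2+q^3=1$. This pair is known from the theory of self-similar sets [9].*

Böcherer and Amjad [1] used rooted trees to prove two converses for codes that mimic a DMS $P_Z$ from a DMS $P_X$. At zero divergence, a deterministic encoder reads at least $\mathbb H(P_Z)/\mathbb H(P_X)$ input letters per output letter, and a decodable encoder reads at most that many. A perfect matcher meets both bounds. We ask two questions.

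1. Which pairs of sources have a perfect matcher?
2. How short can its words be?

As in exact random number generation [3], [4], we allow infinite trees.

Earlier work on matching and compression bounds the loss as the words grow [5], [6], [8]. No optimal design algorithm is known for general variable-to-variable length codes [7], and we know of no earlier criterion for zero loss. The closest results concern a different class of maps, the finitary isomorphisms of two-sided processes. There, moment conditions on the coding length force information variances to agree [10], [11], and Harvey and Peres [11] construct examples by pairing words of equal probability.

Sec. II attaches three ranks and an *order of contact* $k$ to any two finite-alphabet DMSs. Sec. III shows that a greedy algorithm is optimal. Sec. IV answers the first question: a perfect matcher exists exactly when $k\ge1$ and the ranks differ by at most two. Sec. V shows that, for $\theta\ge1$, the word length can have a finite moment of order $\theta$ exactly when $2\theta<k+1$. It also finds the critical order when $k=1$ and the ranks are equal. Sec. VI returns to finite trees and determines the least expected length at which the converses of [1] can be approached.

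## II. Matchers and Information Vectors

The alphabets $\mathcal X$ and $\mathcal Z$ are finite and have at least two letters, all of positive probability. The entropies in bits are $H_X$ and $H_Z$. For a string $d$, we write $\ell(d)$ for its length and $P_X(d)$ for the product of its letter probabilities. Definitions made for $X$ apply to $Z$ as well. The positive constants $c,C$ may change from line to line.

### A. Perfect Matchers

A finite or infinite set of nonempty strings is *complete* if it is prefix-free and its probabilities sum to one. It is then the set of leaves of a tree in which a random path ends with probability one. A *matcher* is a bijection $f$ from a complete dictionary $\mathcal D$ over $\mathcal X$ to a complete codebook $\mathcal C$ over $\mathcal Z$.

Let $D$ be the word parsed from the input and let $Y=f(D)$. The matcher is *perfect* if $P_Z(f(d))=P_X(d)$ for all $d\in\mathcal D$. Equivalently, $\mathbb D(P_Y\Vert P_Z^{\mathcal C})=0$, where $P_Z^{\mathcal C}$ is the distribution that $P_Z$ induces on $\mathcal C$. The Leaf Entropy Lemma [1, Tab. I] extends to infinite trees by monotone convergence, so a perfect matcher satisfies
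$$H_X\,\mathbb E[\ell(D)]=\mathbb H(D)=\mathbb H(Y)=H_Z\,\mathbb E[\ell(Y)].\tag{1}$$

### B. Information Vectors

Let $\Gamma_X\subset\mathbb R$ be the additive group generated by the numbers $-\log_2P_X(x)$. Put $\Gamma=\Gamma_X+\Gamma_Z$ and $\Gamma_0=\Gamma_X\cap\Gamma_Z$. The ranks of $\Gamma_X,\Gamma_Z,\Gamma,\Gamma_0$ are denoted by $r_X,r_Z,r,r_0$, so that $r_0=r_X+r_Z-r$.

We choose a basis $b_1,\dots,b_r$ of $\Gamma$ and identify $\Gamma$ with $\mathbb Z^r$. Such coordinates are familiar from the classification of Markov chains [12]. The *level* of $v\in\mathbb R^r$ is $h(v)=\sum_iv_ib_i$. Every string $d$ has a unique *information vector* $v(d)\in\mathbb Z^r$ such that its probability is $2^{-h(v(d))}$. Vectors add under concatenation, and two strings have the same probability exactly when they have the same vector. Moreover,
$$c\,\ell(d)\le h(v(d))\le C\,\ell(d).\tag{2}$$

### C. Order of Contact

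For $\xi\in\mathbb R^r$, let $\Lambda_X(\xi)$ be the unique real solution of
$$\mathbb E\exp\bigl[\xi\cdot v(X)-\Lambda_X(\xi)\,h(v(X))\bigr]=1.\tag{3}$$
By the implicit function theorem, $\Lambda_X$ is analytic. It vanishes at $0$, where its gradient and Hessian are
$$\mu_X=\frac{\mathbb E[v(X)]}{H_X},\qquad \Sigma_X=\frac{\mathbb E[\bar v(X)\bar v(X)^{\mathsf T}]}{H_X},\qquad\text{with }\bar v:=v-h(v)\mu_X .\tag{4}$$
Note that $h(\bar v)=0$ and $\mathbb E[\bar v(X)]=0$. The *order of contact* of the two sources is
$$k:=\sup\{j\ge0:\ \Lambda_X(\xi)-\Lambda_Z(\xi)=O(|\xi|^{j+1})\text{ as }\xi\to0\}\in\{0,1,\dots,\infty\}.$$
Thus $k\ge1$ means $\mu_X=\mu_Z$, and $k\ge2$ means that also $\Sigma_X=\Sigma_Z$. The span of $\Gamma_X$ is the sum of $\mathbb R\mu_X$ and the range of $\Sigma_X$. Hence $k\ge2$ implies $r_X=r_Z=r$.

The value of $k$ is unchanged if the $b_i$ are replaced by any rationally independent numbers whose integer span contains $\Gamma$. For rational probabilities, one can use logarithms of primes.

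## III. The Greedy Matcher

### A. A Chain Rule for Vectors

Consider the real functions on $\mathbb Z^r$ that vanish at negative levels and have finitely many nonzero values below each level. They form a commutative ring under convolution, whose unit $\delta$ is the point mass at $0$. For $s>0$, we write $\hat a(s)=\sum_va(v)e^{-sh(v)}$.

Let $\pi_X$ be the distribution of $v(X)$, and let
$$g_X=\sum_{n\ge0}\pi_X^{*n}=(\delta-\pi_X)^{-1}.$$
Then $g_X(v)$ is the probability that the random walk $S_n=v(X_1\cdots X_n)$ visits $v$.

In a tree over $\mathcal X$, let $B(v)$ and $\rho(v)$ be the total probabilities of the branching nodes and of the leaves with vector $v$. Every node except the root succeeds one branching node. Therefore
$$B+\rho=\delta+\pi_X*B,\qquad\text{that is,}\qquad B=g_X*(\delta-\rho).\tag{5}$$
On a finite tree, summing (5) against a function $A$ gives an instance of the Leaf-Average Node-Sum Interchange Theorem (LANSIT) [2]:
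$$\sum_v\rho(v)A(v)-A(0)=\sum_vB(v)\,\mathbb E\bigl[A(v+v(X))-A(v)\bigr].\tag{6}$$

We call an element $\rho\ge0$ of the ring *admissible* if $\rho(0)=0$ and
$$g_X*(\delta-\rho)\ge0,\qquad g_Z*(\delta-\rho)\ge0 .$$
By (5), the distribution of $v(D)$ under any perfect matcher is admissible.

### B. Optimality

The *greedy matcher* grows both trees at once.

1. Expand both roots. A node is *open* until it is expanded or made a leaf.
2. Take all open nodes whose probability is largest over both trees. Form as many pairs as possible with one node from each tree, and make these nodes leaves. Expand the others.
3. Repeat step 2 while there are open nodes.

Every node is treated after finitely many steps. The two trees have a common leaf function $\rho^*$, which is admissible. Their branching functions satisfy
$$\min\{B_X(v),B_Z(v)\}=0,\qquad v\ne0.\tag{7}$$
The result is a perfect matcher if $\rho^*$ has total mass one. In that case, let $L^*$ be its value of $\mathbb E[\ell(D)]$. Otherwise put $L^*=\infty$.

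**Proposition 1.** *Every admissible $\rho$ satisfies $\hat\rho(s)\le\hat\rho^*(s)$ for all $s>0$. If a perfect matcher exists, then the greedy matcher is perfect. Among all perfect matchers, it minimizes $\mathbb E[\ell(D)]$, $\mathbb E[\ell(Y)]$, and $\mathbb E[h(v(D))^\theta]$ for every $0<\theta<1$.*

*Proof:* For admissible $\rho$, define $w=g_X*g_Z*(\delta-\rho)$. Then $w(0)=1$ and
$$w-\pi_X*w=g_Z*(\delta-\rho)\ge0,\qquad w-\pi_Z*w=g_X*(\delta-\rho)\ge0 .$$
For $\rho^*$, (7) shows that one of these is an equality at each $v\ne0$. The corresponding function therefore obeys
$$w^*(0)=1,\qquad w^*(v)=\max\{(\pi_X*w^*)(v),\,(\pi_Z*w^*)(v)\},\quad v\neq0.\tag{8}$$
The right-hand side involves only lower levels, so $w\ge w^*$ by induction on the level. From $g_X*\rho\le g_X$ and $\hat g_X(s)<\infty$ we get $\hat\rho(s)\le1$. All transforms are thus finite, and
$$1-\hat\rho=(1-\hat\pi_X)(1-\hat\pi_Z)\,\hat w\ \ge\ (1-\hat\pi_X)(1-\hat\pi_Z)\,\hat w^*=1-\hat\rho^*.\tag{9}$$
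Letting $s\to0$ shows that $\rho^*$ has at least the mass of $\rho$. If $\rho$ belongs to a perfect matcher, then $(1-\hat\rho(s))/s$ tends to $\mathbb H(D)$, and (1) gives the claim on lengths. The last claim follows from
$$\mathbb E[h(v(D))^\theta]=c_\theta\int_0^\infty\bigl(1-\hat\rho(s)\bigr)s^{-1-\theta}\,ds,\qquad 0<\theta<1,\tag{10}$$
where $c_\theta>0$ depends only on $\theta$. ∎

By (1) and (9),
$$L^*=H_Z\lim_{s\to0}s\,\hat w^*(s).$$
By (8), $w^*(v)$ is the largest probability of visiting $v$ for a walk that may choose either source before each step.

Admissibility is the potential condition for stopping distributions, and the algorithm is a two-source relative of the filling scheme; see Rost [13]. An admissible $\rho$ need not come from a tree. Prop. 1 therefore lets us ignore that numbers of leaves must be integers.

### C. Cutting the Trees

For $t>0$, cut each path of the greedy trees at its first node of level above $t$. This leaves two finite trees. Let $F_X(v)$ and $F_Z(v)$ be the total probabilities of the cut nodes with vector $v$, and split $\rho^*=\rho^*_{\le t}+\rho^*_{>t}$ by level. Both $F_X$ and $F_Z$ live on levels in $(t,t+C]$, and both have mass
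$$m(t):=1-\sum_v\rho^*_{\le t}(v).$$
Applying (5) to the cut tree and to the whole tree gives
$$g_X*(\delta-\rho^*_{\le t})=B_X\mathbf 1_{\{h\le t\}}+g_X*F_X,\tag{11}$$
$$B_X(v)=\bigl(g_X*(F_X-\rho^*_{>t})\bigr)(v),\qquad h(v)>t.\tag{12}$$

## IV. Existence of Perfect Matchers

### A. The Probability of Visiting a Vector

We need a local renewal theorem of the type proved by Ney and Spitzer [14], with an error term.

**Proposition 2.** *Let $\pi$ be a distribution on finitely many lattice vectors of positive level, which generate a group $\Gamma'$ of rank $a$. Let $H$ be its mean level, and define $\mu,\bar v,\Sigma,g$ from $\pi$ as above. Let $\varphi(t,\cdot)$ be the centered Gaussian density with covariance $t\Sigma$ on the $(a-1)$-dimensional range of $\Sigma$, with $\varphi=1$ if $a=1$. There is $c_\pi>0$ such that*
$$\bigl|g(v)-c_\pi\varphi(h(v),\bar v)\bigr|\le C\bigl(\sqrt{h(v)}+|\bar v|\bigr)^{-a},\qquad v\in\Gamma',\ h(v)\ge1.\tag{13}$$

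*Proof:* See Appendix A. ∎

In particular, for $h=h(v)\ge0$,
$$g_X(v)\le C\sqrt{1+h}\,\bigl(1+\sqrt h+|\bar v|\bigr)^{-r_X}\le C(1+h)^{-(r_X-1)/2}.\tag{14}$$

Suppose now that $\mu_X=\mu_Z=\mu$. The spans of $\Gamma_X$ and $\Gamma_Z$ are rational subspaces, so their intersection is the span of $\Gamma_0$, and it contains $\mu$. On this span, $(h(v),\bar v)$ are linear coordinates, and $\bar v$ ranges over a space of dimension $r_0-1$. The first bound in (14) changes by bounded factors under bounded shifts, so its sum over $\Gamma_0$ can be compared with an integral. Since $r_X-r_0=r-r_Z$, we obtain
$$\sum_{v\in\Gamma_0:\ h(v)\le T}g_X(v)\le C\int_0^T(1+t)^{-(r-r_Z)/2}\,dt,\qquad T\ge1.\tag{15}$$

### B. The Criterion

**Proposition 3.** *A perfect matcher exists if and only if*
$$\mu_X=\mu_Z\qquad\text{and}\qquad r-\min\{r_X,r_Z\}\le2.\tag{16}$$

*Proof of necessity:* Apply a perfect matcher to successive words $D_1,D_2,\dots$ The output stream is then a DMS $P_Z$. The vectors $V_n=v(D_1\cdots D_n)$ form a subsequence of both the input walk and the output walk. By the strong law of large numbers, $V_n/h(V_n)$ converges to $\mu_X$ and also to $\mu_Z$.

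Furthermore, all $V_n$ lie in $\Gamma_0$, so $\sum_{v\in\Gamma_0}g_X(v)=\infty$. By (15), $r-r_Z\le2$. By symmetry, $r-r_X\le2$.

*Proof of sufficiency:* Fix $t$. We show that a fixed fraction of the remaining mass $m(t)$ can be matched. For small $\epsilon>0$ and large $N$, define
$$\lambda(v)=\frac{\epsilon}{\ln N}\,h(v)^{-(r_0+1)/2}\quad\text{on}\quad\mathcal A=\bigl\{v\in\Gamma_0:\ N\le h(v)\le N^2,\ |\bar v|\le\sqrt{h(v)}\bigr\},$$
and $\lambda=0$ elsewhere. Comparison with $\int_N^{N^2}dh/h$ shows that the mass of $\lambda$ lies between $c\epsilon$ and $C\epsilon$. Throughout this proof, $c$ and $C$ are independent of $t$, $\epsilon$, and $N$.

Let $v\in\mathcal A$ and $T=h(v)$. We split the sum $\sum_u\lambda(u)g_X(v-u)$ at $h(u)=T/2$ and get
$$\begin{aligned}(g_X*\lambda)(v)&\overset{(a)}{\le}C\epsilon\,T^{-(r_X-1)/2}+\frac{C\epsilon}{\ln N}\,T^{-(r_0+1)/2}\sum_{u\in\Gamma_0:\ h(u)\le T}g_X(u)\\&\overset{(b)}{\le}C\epsilon\,T^{-(r_X-1)/2}\Bigl(1+\frac{\ln T}{\ln N}\Bigr)\\&\overset{(c)}{\le}C\epsilon\,T^{-(r_X-1)/2}.\end{aligned}$$
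Here (a) uses (14). For (b), condition (16) bounds (15) by $CT^{1-(r_X-r_0)/2}\ln T$. Step (c) uses $T\le N^2$.

Next, let $u$ be in the finite support of $F_X$. If $N$ is large in terms of $t$, then $v-u\in\Gamma_X$ has level in $[T/2,T]$, and $|\bar v-\bar u|\le2\sqrt T$. Prop. 2 gives $g_X(v-u)\ge cT^{-(r_X-1)/2}$. We can therefore fix $\epsilon$, independently of $t$, so that
$$G:=g_X(\cdot-u)-g_X*\lambda$$
is nonnegative on $\mathcal A$. Outside $\mathcal A$ we have $G\ge\pi_X*G$. Hence there is no point of least level at which $G$ is negative, and $G\ge0$ everywhere.

Summing over $u$ with weights $F_X(u)$ gives $g_X*F_X\ge m(t)\,g_X*\lambda$. After decreasing $\epsilon$ and increasing $N$ if necessary, the same holds for $Z$ with the same $\lambda$. By (11), $\rho^*_{\le t}+m(t)\lambda$ is admissible. By Prop. 1, its mass is at most that of $\rho^*$, which means
$$m(\infty)\le(1-c\epsilon)\,m(t).$$
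Letting $t\to\infty$ gives $m(\infty)=0$. ∎

The number two in (16) is the critical dimension of Pólya's recurrence theorem. Each walk must keep returning to the probabilities that the other source can produce.

### C. Rational Sources

If all probabilities are rational, then $\mathbb E[v(X)]$ and $\mathbb E[v(Z)]$ lie in $\mathbb Q^r$, where $h$ is injective. Their levels are $H_X$ and $H_Z$. Hence (16) becomes
$$H_X/H_Z\in\mathbb Q\qquad\text{and}\qquad r-\min\{r_X,r_Z\}\le2 .$$

For example, let $P_Z$ be a fair coin, so that $r_Z=1$. The source $\frac1{24}(9,8,6,1)$ has entropy $7/4$, and $r=2$. It can be coded reversibly into exactly fair bits although it is not dyadic.

To see the rank condition at work, let $J$ be a set of odd numbers with $2\sum_{j\in J}j=2^n$. For each $j\in J$, take one letter of probability $j2^{-n}$ and $j^2$ letters of probability $2^{-n}/j$. This source has entropy exactly $n$. For $J=\{3,5\}$ we have $r=3$, and a perfect matcher to fair bits exists. For $J=\{1,3,5,7\}$ we have $r=4$, and none exists.

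## V. The Length of Perfect Matchers

### A. Moments of Order at Least One

**Proposition 4.** *Let $\theta\ge1$. A perfect matcher with $\mathbb E[\ell(D)^\theta]<\infty$ exists if and only if $2\theta<k+1$. For every integer $j$ with $2\le j\le k$, the greedy matcher is perfect and*
$$\Pr\{\ell(D)>n\}\le n^{-(j+1)/2+o(1)}.\tag{17}$$
*In particular, $L^*<\infty$ if and only if $\mu_X=\mu_Z$ and $\Sigma_X=\Sigma_Z$.*

The proof occupies the next two subsections. By Prop. 3, we may assume $k\ge1$. Both directions use the same polynomials. Fix $\xi$ with $|\xi|\le1$, put $\bar\Lambda_X(\xi)=\Lambda_X(\xi)-\xi\cdot\mu$, and expand
$$\exp\bigl[s\,\xi\cdot\bar v-\bar\Lambda_X(s\xi)\,h(v)\bigr]=\sum_{i\ge0}A_i^X(v)\,s^i.\tag{18}$$
By (3), and because $\bar\Lambda_X(s\xi)=O(s^2)$,
$$\mathbb E[A_i^X(v+v(X))]=A_i^X(v),\qquad |A_i^X(v)|\le C\bigl(1+|\bar v|+\sqrt{h(v)}\bigr)^i.\tag{19}$$
For $i\le k$ we have $A_i^X=A_i^Z$. If $k$ is finite, then
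$$A_{k+1}^X(v)-A_{k+1}^Z(v)=-\gamma(\xi)\,h(v),\tag{20}$$
where $\gamma(\xi)$ is the coefficient of $s^{k+1}$ in $\Lambda_X(s\xi)-\Lambda_Z(s\xi)$.

### B. Converse

Suppose that $k<\infty$ and that a perfect matcher has $\mathbb E[\tau^{(k+1)/2}]<\infty$, where $\tau=\ell(D)$. Choose $\xi$ with $\gamma(\xi)\ne0$. By (6) and (19),
$$\mathbb E\bigl[A_{k+1}^X(S_{\min\{n,\tau\}})\bigr]=0\qquad\text{for all }n.$$
The martingale $\bar S_n$ has bounded increments, so Burkholder's inequality [15] gives
$$\mathbb E\Bigl[\max_{n\le\tau}|\bar S_n|^{k+1}\Bigr]\le C\,\mathbb E\bigl[\tau^{(k+1)/2}\bigr]<\infty .$$
By (2), (19), and dominated convergence, $\mathbb E[A_{k+1}^X(v(D))]=0$.

Since $v(Y)=v(D)$, (2) shows that $\ell(Y)$ also has a finite moment of order $(k+1)/2$. The same argument gives $\mathbb E[A_{k+1}^Z(v(D))]=0$. Now (20) yields $\gamma(\xi)\,\mathbb H(D)=0$, a contradiction. ∎

### C. Achievability

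It suffices to prove $m(t)\le t^{-(j+1)/2+o(1)}$ for $2\le j\le k$. By (2), this gives (17), and the choice $j=\lfloor2\theta\rfloor$ gives the moment claim. The idea is that $B_X$ and $B_Z$ are nearly proportional on $\Gamma_0$, while by (7) they are never both positive. Both must therefore be small.

Since $k\ge2$, the two sources have the same function $\varphi$ in Prop. 2, with constants $c_X$ and $c_Z$. Also, $\Gamma_0$ has finite index in $\Gamma_X$ and in $\Gamma_Z$. Put $\Phi(v)=\varphi(h(v),\bar v)$ for $h(v)\ge1$ and $\Phi(v)=0$ otherwise. For large $t$, define
$$T=\tfrac12t^{1+1/j},\qquad R=\sqrt t\,\ln t,\qquad M(t)=m(t)+t^{-j-1},$$
$$\Delta=F_X-F_Z,\qquad \mathcal W=\{v\in\Gamma_0:\ T\le h(v)\le2T\}.$$
Constants may depend on $j$ but not on $t$.

*Step 1: Cancellation.* Summing (13) gives
$$\sum_{v\in\Gamma_X:\ h(v)\le2T}\bigl|g_X(v)/c_X-\Phi(v)\bigr|\le C\sqrt T,$$
and likewise for $Z$. Therefore
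$$\frac1{c_X}\sum_{\mathcal W}B_X\overset{(a)}{\le}\sum_{\mathcal W}\Bigl|\frac{B_X}{c_X}-\frac{B_Z}{c_Z}\Bigr|\overset{(b)}{\le}\sum_{\mathcal W}|\Phi*\Delta|+Cm(t)\sqrt T.\tag{21}$$
Step (a) is (7). For (b), we replace $g_X/c_X$ and $g_Z/c_Z$ by $\Phi$ in (12). The error is as stated because $F_X$, $F_Z$, and $\rho^*_{>t}$ have mass at most $m(t)$ and live on $\Gamma_X$, $\Gamma_Z$, and $\Gamma_0$, respectively. The term $\Phi*\rho^*_{>t}$ is common to both trees and cancels.

*Step 2: The left-hand side.* Let $K$ be the number of visits of the unstopped walk $S_n$ to $\mathcal W$. The steps generate the finite group $\Gamma_X/\Gamma_0$. From any position, the walk thus enters $\Gamma_0$ within a fixed number of steps with probability at least $c$. It spends at least $cT$ steps between the levels $T$ and $2T$. Comparison with a binomial variable gives $\Pr\{K<cT\}\le Ce^{-cT}$.

With probability $m(2T)$, the input path meets no leaf up to level $2T$, and then all $K$ visits occur at branching nodes. Hence
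$$\sum_{\mathcal W}B_X\ge cT\bigl(m(2T)-Ce^{-cT}\bigr).\tag{22}$$

*Step 3: Moments of $\Delta$.* The function $F_X$ is bounded above by the distribution of $S_n$ at its first passage above level $t$, which takes at most $Ct$ steps. At that time $|\bar S_n|\le Ct$, and by Azuma's inequality $|\bar S_n|>R$ has probability at most $Ce^{-c\ln^2t}$. The same holds for $Z$, so
$$\sum_u\bigl(F_X(u)+F_Z(u)\bigr)(1+|\bar u|)^i\le CR^iM(t),\qquad0\le i\le j+1.\tag{23}$$

For $i\le j$, apply the LANSIT (6) to both cut trees with $A=A_i^X=A_i^Z$. The right-hand sides vanish by (19), and the paired leaves contribute equally on the left. Thus $\sum_u\Delta(u)A_i^X(u)=0$. Multiplying (18) by $\exp[\bar\Lambda_X(s\xi)t]$, we conclude that the power series
$$\sum_u\Delta(u)\exp\bigl[s\,\xi\cdot\bar u-\bar\Lambda_X(s\xi)(h(u)-t)\bigr]$$
has no terms of degree $j$ or less in $s$.

Here $0<h(u)-t\le C$. The coefficient of $s^i$ in the exponential is therefore $(\xi\cdot\bar u)^i/i!$, plus a term of size $O((1+|\bar u|)^{i-2})$ when $i\ge2$. By (23) and polarization, every monomial $p$ of degree $i\le j$ satisfies
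$$\Bigl|\sum_u\Delta(u)\,p(\bar u)\Bigr|\le\begin{cases}0,&i\le1,\\ CR^{i-2}M(t),&2\le i\le j.\end{cases}\tag{24}$$

*Step 4: The right-hand side.* Let $\partial^i\varphi$ be any derivative of order $i$ in the second argument. For $T/2\le t'\le2T$,
$$|\partial^i\varphi(t',y)|\le CT^{-(r-1+i)/2}e^{-c|y|^2/T}.$$
Hence, uniformly in $y$ and in $t''\in[t,t+C]$,
$$\sum_{v\in\mathcal W}\bigl|\partial^i\varphi(h(v)-t'',\bar v-y)\bigr|\le CT^{1-i/2}.\tag{25}$$

Consider
$$(\Phi*\Delta)(v)=\sum_u\Delta(u)\,\varphi\bigl(h(v)-h(u),\bar v-\bar u\bigr).$$
We first replace $h(u)$ by $t$. The time derivative of $\varphi$ is a combination of second derivatives, so by (25) the total error over $\mathcal W$ is at most $Cm(t)$. We then expand in $\bar u$ to order $j$, with the remainder in integral form. Using (24) for the polynomial part, (23) for the remainder, and (25) for both, we get
$$\frac1T\sum_{\mathcal W}|\Phi*\Delta|\le CM(t)\Bigl[\frac1T+\sum_{i=2}^j\frac{R^{i-2}}{T^{i/2}}+\frac{R^{j+1}}{T^{(j+1)/2}}\Bigr].\tag{26}$$
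Since $R^2\le T$, the middle sum is $O(1/T)$.

*Step 5: Iteration.* By the choice of $T$, the quantities $T^{-1/2}$ and $(t/T)^{(j+1)/2}$ have the same order. Combining (21), (22), and (26) gives
$$M(2T)\le C(\ln t)^{j+1}\Bigl(\frac t{2T}\Bigr)^{(j+1)/2}M(t).$$
The terms $e^{-cT}$ and $(2T)^{-j-1}$ are absorbed because $M(t)\ge t^{-j-1}$.

Thus $t^{(j+1)/2}M(t)$ grows by at most the factor $C(\ln t)^{j+1}$ when $t$ is replaced by $t^{1+1/j}$. Every large $t$ is reached from a fixed bounded interval by $O(\ln\ln t)$ such replacements. Hence
$$m(t)\le t^{-(j+1)/2}\exp\bigl[C(\ln\ln t)^2\bigr],$$
which completes the proof of Prop. 4. ∎

As an example, let
$$P_X=\tfrac1{48}(16,12,9,9,2),\qquad P_Z=\tfrac1{48}(18,12,8,8,1,1).$$
Write each probability as $2^{-v_1}3^{-v_2}$. Both sources have
$$\mathbb E[v_1]=\tfrac{17}8,\qquad \mathbb E[v_2]=\mathbb E[v_2^3]=0,\qquad \mathbb E[v_2^2]=\tfrac34,$$
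so $k\ge2$. The values of $\mathbb E[v_1v_2]$ are $-11/8$ and $-5/8$, and expanding (3) to third order gives $k=2$. This pair has a perfect matcher of finite expected length. However, every perfect matcher has $\mathbb E[\ell(D)^{3/2}]=\infty$, so none is finite.

### D. Moments of Order Less than One

Suppose that $k=1$ and $r_X=r_Z=r$. Then $\Sigma_X\ne\Sigma_Z$, and both are positive definite on the space $\{y:h(y)=0\}$, whose dimension is $r-1\ge1$. On this space, put $\mathcal L_X=\frac12\operatorname{tr}(\Sigma_X\nabla^2)$. The continuous version of (8) is
$$\partial_t\Psi=\max\{\mathcal L_X\Psi,\mathcal L_Z\Psi\}.\tag{27}$$

This equation is uniformly parabolic and positively homogeneous. For such equations, Armstrong and Trokhimtchouk [16] prove that there is a unique $\kappa>0$ for which a viscosity solution on $t>0$ satisfies
$$\Psi(t,y)=t^{-\kappa}\Psi(1,y/\sqrt t),\qquad0<\Psi(1,y)\le Ce^{-c|y|^2}.\tag{28}$$

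**Proposition 5.** *Let $k=1$ and $r_X=r_Z=r$, and put $\theta^*=\kappa-(r-3)/2$. Then $0<\theta^*<1$. The greedy matcher has $\mathbb E[\ell(D)^\theta]<\infty$ for $0<\theta<\theta^*$. Every perfect matcher has $\mathbb E[\ell(D)^\theta]=\infty$ for $\theta>\theta^*$.*

*Proof:* See Appendix B. ∎

For unequal ranks, note that the leaf function of a perfect matcher satisfies $\sum_n\rho^{*n}\le g_X\mathbf 1_{\Gamma_0}$, and likewise for $Z$. By (15), $1/(1-\hat\rho(s))$ is $O(s^{-1/2})$ if $r-\min\{r_X,r_Z\}=1$, and it is $O(\ln(1/s))$ if this difference is two. By (10), the moment of order $1/2$ is infinite in the first case, and every positive moment is infinite in the second. We do not determine the critical order in the first case, nor the endpoint $\theta=\theta^*$ in Prop. 5.

## VI. Converses at Bounded Length

We return to the setting of [1]. The sets $\mathcal D$ and $\mathcal C$ are finite and complete, and the mapping from $D$ to $Y$ may be many-to-one or random. We call a sequence of such codes *tight* if
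$$\frac{\mathbb D(P_Y\Vert P_Z^{\mathcal C})}{\mathbb E[\ell(Y)]}\to0,\qquad\frac{\mathbb E[\ell(D)]}{\mathbb E[\ell(Y)]}\to\frac{H_Z}{H_X},\tag{29}$$
and one of the following holds.

1. The mappings are deterministic.
2. There are decoders whose error probabilities $P_e$ satisfy $\mathbb H_2(P_e)+P_e\log_2|\mathcal D|\to0$, where $\mathbb H_2$ is the binary entropy function.

These sequences approach the converses [1, Prop. 7] and [1, Prop. 8], respectively. We use [1, Prop. 6], by which the first limit in (29) implies
$$\mathbb H(Y)/\mathbb E[\ell(Y)]\to H_Z.\tag{30}$$

**Proposition 6.** *Every tight sequence has $\liminf\mathbb E[\ell(D)]\ge L^*$. If $L^*<\infty$, there is a tight sequence of finite matchers with $\mathbb E[\ell(D)]\to L^*$. Hence a tight sequence of bounded expected length exists if and only if $\mu_X=\mu_Z$ and $\Sigma_X=\Sigma_Z$.*

*Proof:* Suppose that $\mathbb E[\ell(D)]\to L<\infty$ along a tight sequence. By (29), $\mathbb E[\ell(Y)]$ is bounded, so the un-normalized divergence tends to zero. By (29), (30), and the Leaf Entropy Lemma,
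$$\mathbb H(D|Y)-\mathbb H(Y|D)=\mathbb H(D)-\mathbb H(Y)\to0 .$$
In case 1, $\mathbb H(Y|D)=0$. In case 2, $\mathbb H(D|Y)\to0$ by Fano's inequality. In either case, both conditional entropies tend to zero.

Because the expected lengths are bounded, a subsequence of the pairs $(D,Y)$ converges in variational distance to a pair $(D',Y')$ of finite strings. Each $\Pr\{D=d\}$ equals $0$ or $P_X(d)$, so it is eventually constant along the subsequence. Thus $D'$ is distributed as the word parsed by a complete dictionary. By Pinsker's inequality, the distributions $P_Z^{\mathcal C}$ converge to that of $Y'$, and the same argument applies to $Y'$. Fatou's lemma gives
$$\mathbb H(D'|Y')=\mathbb H(Y'|D')=0,\qquad\mathbb E[\ell(D')]\le L .$$
The limit is therefore a perfect matcher, and $L\ge L^*$ by Prop. 1.

Now let $L^*<\infty$ and cut the greedy trees at level $t$. If $m(t)=0$ for some $t$, we have a finite perfect matcher and are done. Otherwise, all cut nodes have probability between $c2^{-t}$ and $2^{-t}$, so their numbers in the two trees differ by a bounded factor.

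Expand below the cut nodes, breadth first, until both trees have the same number of leaves. For this number, take the least integer congruent to $1$ modulo $(|\mathcal X|-1)(|\mathcal Z|-1)$ that is at least as large as both leaf counts. This adds at most $C$ letters to any path. Pair the unpaired leaves arbitrarily. Their probabilities differ by bounded factors, so
$$\mathbb D(P_Y\Vert P_Z^{\mathcal C})\le Cm(t),\qquad\mathbb E[\ell(D)]\le L^*+Cm(t).$$
Since $m(t)\to0$ and $\mathbb H(D)=\mathbb H(Y)$, (30) shows that these matchers form a tight sequence. The last claim follows from Prop. 4. ∎

The condition $k\ge1$ requires $\Gamma_0\ne\{0\}$, which is a multiplicative relation between the two sources. It fails for almost every pair. For those pairs, and for all pairs with $k=1$, Prop. 6 shows that neither converse of [1] can be approached at bounded expected length. For the remaining pairs, both can be approached, and the least expected length is that of the greedy matcher.

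## Appendix

### A. Proof of Prop. 2

We use the coordinates $(h(v),\bar v)$ on the span of $\Gamma'$, with dual coordinates $(\omega,\eta)$. Put $\|v\|=\sqrt{h(v)}+|\bar v|$. For small $s>0$ and $z=s+\mathrm i\omega$, define
$$\psi=1-\sum_u\pi(u)\,e^{-zh(u)-\mathrm i\eta\cdot\bar u},\qquad\psi_0=H\bigl(z+\tfrac12\eta^{\mathsf T}\Sigma\eta\bigr).$$
Then $1/\psi$ is the Fourier series of $e^{-sh}g$ on the dual torus of $\Gamma'$. Similarly, $1/\psi_0$ is the Fourier transform of $H^{-1}e^{-st}\varphi(t,y)\mathbf 1_{\{t>0\}}$.

Let $c_\pi$ be the covolume of $\Gamma'$ divided by $H$. Let $\chi(\omega,\eta)$ be smooth, equal to one near $0$, and supported in a small neighborhood of $0$. Up to a constant factor, $e^{-sh(v)}[g(v)-c_\pi\varphi(h(v),\bar v)]$ is the sum of the inverse transforms at $v$ of
$$\frac{1-\chi}{\psi},\qquad-\frac{1-\chi}{\psi_0},\qquad\chi\,\frac{\psi_0-\psi}{\psi\psi_0}.\tag{31}$$
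The first transform is taken over the torus and the other two over $\mathbb R^a$. We bound each by $C\|v\|^{-a}$, uniformly in $s$. Letting $s\to0$ then proves (13).

*First term.* For $s>0$, the function $\psi$ has no zeros. For $s=0$, it vanishes only at the origin of the torus, because the steps generate $\Gamma'$. All derivatives of the first term are thus bounded uniformly in $s$, and its Fourier coefficients decay faster than any power.

*Second term.* Give $z$ and $\partial_\omega$ weight two, and give each coordinate of $\eta$ and $\partial_\eta$ weight one. Put $\varrho=|z|^{1/2}+|\eta|$. Since $\operatorname{Re}z\ge0$, we have $|\psi_0|\ge c\varrho^2$, and a derivative of weight $n$ of $1/\psi_0$ is $O(\varrho^{-2-n})$. All sufficiently high derivatives of the second term therefore have integrals bounded in absolute value uniformly in $s$. Away from the origin, its inverse transform in the sense of distributions is a continuous function that decays faster than any power.

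*Third term.* The mean of $\bar u$ under $\pi$ is zero, so every Taylor term of $\psi-\psi_0$ has weight at least three. If $s$ and the support of $\chi$ are small enough, then $|\psi|\ge c\varrho^2$ on that support. A derivative of weight $n$ of the third term is then $O(\varrho^{-1-n})$.

Split this term by a smooth dyadic partition of unity into pieces on which $(\omega^2+|\eta|^4)^{1/4}$ has order $2^{-l}$. The support of piece $l$ has measure $O(2^{-l(a+1)})$. Integration by parts bounds its inverse transform by
$$C\,2^{-la}\bigl(1+2^{-l}\|v\|\bigr)^{-a-1}.$$
The sum of these bounds over $l$ is $O(\|v\|^{-a})$. ∎

### B. Proof of Prop. 5

The greedy matcher is perfect by Prop. 3. We compare $w^*$ with perturbations of $\Psi$, a method that Armstrong and Zeitouni [17] used for controlled martingales.

The right-hand side of (27) is convex in $\nabla^2\Psi$. The parabolic Evans–Krylov estimate [18] then bounds the interior $C^{1+\nu/2,\,2+\nu}$ norm of a solution by a constant times its supremum on a larger cylinder, for some $\nu\in(0,1)$. By (28), $\Psi$ is a classical solution, and this norm on a fixed neighborhood of $(1,y)$ is $O(e^{-c|y|^2})$.

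*Range of $\theta^*$.* The functions $V_X=(\partial_t-\mathcal L_Z)\Psi$ and $V_Z=(\partial_t-\mathcal L_X)\Psi$ are continuous and nonnegative, and $\min\{V_X,V_Z\}=0$. By (28), $\int\Psi\,dy=ct^{1-\theta^*}$. Hence
$$\int V_X\,dy=\int V_Z\,dy=c(1-\theta^*)\,t^{-\theta^*},\tag{32}$$
so $\theta^*\le1$. If $\theta^*=1$, then $\mathcal L_X\Psi=\mathcal L_Z\Psi$. Taking Fourier transforms in $y$ near the origin gives $\Sigma_X=\Sigma_Z$, which is excluded.

Next, $(\partial_t-\mathcal L_X)V_X=(\partial_t-\mathcal L_Z)V_Z$ as distributions. On the open set where $V_X>0$, we have $V_Z=0$, so $V_X$ solves its heat equation there. A continuous nonnegative function with this property is a subsolution. The common distribution is therefore a nonpositive measure.

If $\theta^*\le0$, then (32) does not decrease in $t$, and this measure must vanish. Both $V_X$ and $V_Z$ are then nonzero nonnegative solutions of heat equations, so both are strictly positive. This contradicts $\min\{V_X,V_Z\}=0$.

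*Barriers.* Let $\mathcal RU=\partial_tU-\max\{\mathcal L_XU,\mathcal L_ZU\}$. This operator is positively homogeneous and superadditive. Fix $0<\epsilon<1$ and $N>\kappa+r+3$, and put $\zeta(y)=(1+|y|^2)^{-N}$. For $\beta=\kappa\mp\epsilon$ and a small $\epsilon'>0$, define
$$U_\pm(t,y)=t^{-\beta}\bigl[\Psi(1,y/\sqrt t)\pm\epsilon'\zeta(y/\sqrt t)\bigr].$$
We have $\mathcal R(t^{\pm\epsilon}\Psi)=\pm\epsilon\,t^{\pm\epsilon-1}\Psi$. Direct differentiation gives
$$\mathcal R\bigl[t^{-\beta}\zeta(y/\sqrt t)\bigr]=\bigl(N-\beta+o(1)\bigr)\,t^{-\beta-1}\zeta(y/\sqrt t)\qquad\text{as }|y|/\sqrt t\to\infty.$$
On bounded sets, $\Psi(1,\cdot)$ is bounded away from zero. For small $\epsilon'$, superadditivity therefore gives
$$\pm\,\mathcal RU_\pm\ge\epsilon'\,t^{-\beta-1}\zeta(y/\sqrt t)\qquad\text{everywhere}.\tag{33}$$

Regard $U_\pm$ as functions of $v$ through $(t,y)=(h(v),\bar v)$. By Taylor's formula, (4), and scaling,
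$$U_\pm-\pi_X*U_\pm=H_X(\partial_t-\mathcal L_X)U_\pm+O\bigl(t^{-\beta-1-\nu/2}\zeta(y/\sqrt t)\bigr),$$
and likewise for $Z$. By (33), at all levels above some $t_0$,
$$U_+\ge\max\{\pi_X*U_+,\pi_Z*U_+\},\qquad U_-\le\max\{\pi_X*U_-,\pi_Z*U_-\}.\tag{34}$$

*Comparison.* Consider the lattice vectors with level in $[t_0-h_{\max},t_0]$, where $h_{\max}$ is the largest level of a letter. On this set, $w^*$ has finite support and $U_+>0$, so $w^*\le CU_+$.

The function $U_-$ is positive only where $|\bar v|\le C\sqrt{h(v)}$, which is a finite part of this set. By (8), $w^*$ dominates the function $g$ of the step distribution $(\pi_X+\pi_Z)/2$. This distribution generates $\mathbb Z^r$ and has normalized mean $\mu$. By Prop. 2, $g$ is positive on that finite part if $t_0$ is large. Thus $w^*\ge cU_-$ on the whole set.

By (8), (34), and induction over intervals of levels shorter than the smallest level of a letter,
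$$cU_-\le w^*\le CU_+\qquad\text{at all levels above }t_0.$$
For small $\epsilon'$, we have $U_-\ge ct^{-\kappa-\epsilon}$ on $|y|\le\sqrt t$. We sum over the lattice, use $w^*\ge0$, and recall that $\epsilon$ is arbitrary. This gives $\hat w^*(s)=s^{\kappa-(r+1)/2+o(1)}$ as $s\to0$. By (9),
$$1-\hat\rho^*(s)=s^{\theta^*+o(1)}.$$
The proposition now follows from (2), (10), and Prop. 1. ∎
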